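# A Linear Fano Inequality for Membership Inference When the Learner Never Sees the Non-Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano bounds for membership inference allow an attacker's $\alpha$ errors to lie anywhere among $n$ positions, at a cost of about $\alpha\ln(n/\alpha)$ nats. We ask whether a learner that never sees the non-members can hide the errors this well. When each training record is paired with a held-out record from the same population, it cannot. The conditional entropy of the membership vector is at most $\pi$ times the expected number of errors, and $\pi$ is optimal. An attack with $\alpha$ errors implies a list of $e^{\pi\alpha+O(\sqrt\alpha)}$ candidates for the exact training set, however large $n$ is. We determine the whole trade-off between mutual information and attack error, and show that a linear inequality holds for all stratified samples with bounded strata.

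## 1 Introduction

A membership inference attack (MIA) tries to decide which records in a pool were used to train a model (Shokri et al. 2017). Jha et al. (2020) bound the probability $p_\alpha$ of more than $\alpha$ errors in terms of mutual information. The key quantity in their bound is the logarithm of
$$V(\alpha)=\binom n0+\dots+\binom n\alpha ,$$
which measures the attacker's uncertainty about where its errors are.

A mechanism that knows the whole pool can create this uncertainty by publishing the membership vector with $\alpha$ random bits flipped. A learner, however, receives only the members. To mislead the attacker, it must make some unseen records look like members or some members look unseen. It cannot coordinate these two events, so it also produces ambiguous cases, which show the attacker where errors are likely.

We ask how much uncertainty one error can conceal under this restriction. Our contributions are as follows.

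- For paired pools, we find the exact function that replaces binary entropy in Fano's inequality. It is strictly smaller at every error rate in $(0,1/2)$, and its slope at zero is $\pi$ instead of infinity (Theorem 1). It gives an asymptotically exact bound on $p_\alpha$ (Theorem 2).
- We show that approximate membership inference implies exact recovery from a list whose size does not depend on the pool size. The exponent is optimal (Theorem 3).
- For strata of size at most $k$, each error conceals $O(\ln k)$ nats, and this order is optimal (Theorem 4).

## 2 Result Summary

**MIA Attacker Model:** We use the paired pool of Steinke and Zakynthinou (2020). The pool $\mathcal D=(Z_{i,0},Z_{i,1})_{i\le n}$ consists of $2n$ independent records, and both records in pair $i$ have the same law $P_i$. An independent uniform vector $X\in\{0,1\}^n$ selects the training set $D=Z_X$, where $Z_x=(Z_{i,x_i})_{i\le n}$.

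A *learner* computes an output $Y$ from $D$ and independent randomness. Thus $Y$ is the released model, such as the noisy weights or the prediction function, rather than a transcript of queries on the pool. An *attack* computes $A\in\{0,1\}^n$ from $(Y,\mathcal D)$ and independent randomness. All spaces are standard Borel, and logarithms are natural.

**Measures of Susceptibility:** Let $\xi=d(X,A)$ be the number of wrongly labelled pairs, where $d$ is Hamming distance, and let $p_\alpha=\Pr(\xi>\alpha)$. Write
$$\rho_x=\Pr(X=x\mid Y,\mathcal D),\qquad \ell=-\ln\rho_X,$$
$$H=\mathbb E\ell=\mathbb H(X\mid Y,\mathcal D),\qquad I=\mathbb I(X;Y\mid\mathcal D)=n\ln2-H.$$
Here $H$ and $I$ are the conditional entropy and mutual information of Jha et al., averaged over the pool.

**Key Observation:** Given the model and the other pairs, the posterior odds for a pair are a ratio of two values of one likelihood function. Under the population law, these two values are independent and identically distributed. Entropy and error then become quadratic forms in the same tail function, and Hilbert's inequality compares them.

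**Sharp Form of Fano's Inequality:** Let $h$ be binary entropy. For the function $F$ described in Lemma 1, which satisfies $F<h$ on $(0,1/2)$, every learner and attack obey
$$H\le nF(\mathbb E\xi/n)\le\pi\,\mathbb E\xi,\qquad p_\alpha\ge\frac{H-nF(\alpha/n)-2\sqrt n}{n\ln2-nF(\alpha/n)}\quad(\alpha<n/2).$$

## 3 Theoretical Bounds on MIA Success using Hilbert's Inequality

Suppose first that $Y$ takes finitely many values, and put $w_y(z)=\Pr(Y=y\mid D=z)$. If $\Psi$ is continuous and positively homogeneous of degree one, Bayes' rule gives
$$\mathbb E\Psi(\rho)=2^{-n}\sum_y\mathbb E\,\Psi\big((w_y(Z_x))_x\big).\tag{1}$$
Any bound on $\mathbb E\Psi(\rho)$ that holds for all finite outputs extends to general outputs. To see this, take increasing finite partitions that generate $\sigma(Y)$. Each quantized output comes from a learner, and the posteriors converge almost surely by martingale convergence. Bounded convergence then applies.

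### 3.1 The Inequalities of Fano and Hilbert

For an arbitrary channel from $X$ to the attacker, Fano's inequality gives $H\le nh(\mathbb E\xi/n)$, with equality for independent bit flips. The argument of Jha et al., applied to the $n$ bits of $X$, gives
$$p_\alpha\ge\frac{H-\ln V(\alpha)-\ln2}{n\ln2-\ln V(\alpha)}.\tag{2}$$
For $\alpha\le n/2$ we have $\ln V(\alpha)=nh(\alpha/n)+O(\ln n)$.

On $L^2(0,\infty)$, define $Cf(t)=\int_0^\infty f(s)/(s+t)\,ds$. This operator is positive semidefinite, because $1/(s+t)=\int_0^\infty e^{-u(s+t)}du$. We use three classical facts. The first two are Theorems 316 and 319 of Hardy, Littlewood and Pólya (1952).

- **Hilbert's inequality.** If $f\ne0$, then $\langle f,Cf\rangle<\pi\|f\|^2$.
- **Homogeneous kernels.** If $\kappa\ge0$ is symmetric and homogeneous of degree $-1$, then for $f\ge0$,
$$\iint\kappa(s,t)f(s)f(t)\,ds\,dt\le K\|f\|^2,\qquad K=2\int_0^1\kappa(1,t)\,t^{-1/2}dt.\tag{3}$$
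- **Jentzsch's theorem.** A continuous, symmetric, strictly positive kernel on a compact interval has a simple top eigenvalue with a strictly positive eigenfunction. Every nonnegative eigenfunction is a multiple of that one.

The link to entropy is the function
$$J(u,v)=(u+v)\,h\Big(\frac u{u+v}\Big)=\int_0^u\!\!\int_0^v\frac{dt\,ds}{s+t}.$$
Throughout, a prime on a random variable denotes an independent copy. If $U\ge0$ has tail function $f(t)=\Pr(U>t)$, Tonelli's theorem gives
$$\mathbb EU=\int f,\qquad\mathbb E\min(U,U')=\|f\|^2,\qquad\mathbb EJ(U,U')=\langle f,Cf\rangle.\tag{4}$$

### 3.2 The Extremal Curve

Let $\mathcal F$ be the set of nonincreasing $f:(0,\infty)\to[0,1]$ with $\int f\le1$. Up to null sets, these are the tail functions of variables $U\ge0$ with $\mathbb EU\le1$. They satisfy $f(t)\le\min(1,1/t)$, so $\mathcal F$ is compact in $L^2$ by Helly's theorem and dominated convergence. Define
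$$b(\lambda)=\tfrac12\max_{f\in\mathcal F}\big(\langle f,Cf\rangle-\lambda\|f\|^2\big),\qquad F(\delta)=\min_{0\le\lambda\le\pi}\big(\lambda\delta+b(\lambda)\big).$$
The function $F$ is continuous, concave and nondecreasing. Hilbert's inequality gives $b(\pi)=0$, so $F(\delta)\le\pi\delta$.

For $\gamma>1$, let $\Lambda(\gamma)$ be the top eigenvalue of the kernel $1/(s+t)$ on $[1/\gamma,\gamma]$. Let $q_\gamma$ be its positive eigenfunction, normalized by $\int q_\gamma=1$. The function $\Lambda$ is strictly increasing, since $q_\gamma$ extended by zero is not a top eigenfunction on a larger interval. Also $0<\Lambda<\pi$.

The unitary map $q(t)\mapsto q(1/t)/t$ commutes with the operator and preserves positivity, so it fixes $q_\gamma$. Hence $\int q_\gamma(t)\,dt/t=1$. Let $R_\gamma$ be a random variable with density $q_\gamma(t)/t$. It has mean one.

**Lemma 1.** *The graph of $F$ over $(0,1/2)$ consists of the points*
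$$(\delta_\gamma,\eta_\gamma)=\Big(\tfrac12\mathbb E\min(R_\gamma,R_\gamma'),\ \tfrac12\mathbb EJ(R_\gamma,R_\gamma')\Big),\qquad\gamma>1.$$
*Moreover, $F<h$ on $(0,1/2)$, and $F(\delta)/\delta\to\pi$ as $\delta\to0$.*

*Proof.* Fix $0<\lambda<\pi$. We identify the maximizer in the definition of $b(\lambda)$.

The function $f_T(t)=\min(1,t^{-1/2})\mathbf 1_{t\le T}$ has $\|f_T\|^2=1+\ln T$ and
$$\langle f_T,Cf_T\rangle\ge\iint_{[0,\ln T]^2}\frac{du\,dv}{2\cosh((u-v)/2)}=\pi\ln T-O(1).$$
A small multiple of $f_T$ lies in $\mathcal F$. Taking $T$ large shows that $b(\lambda)>0$.

Let $f$ be any maximizer, so $f\ne0$. Positivity of $C$ gives $\langle g,Cg\rangle\ge2\langle g,Cf\rangle-\langle f,Cf\rangle$. Therefore $f$ also maximizes
$$L(g)=2\langle g,Cf\rangle-\lambda\|g\|^2$$
over $\mathcal F$.

The function $Cf$ is smooth with negative derivative. It tends to infinity at zero, and $tCf(t)\to\int f>0$ as $t\to\infty$. For $\mu>0$, put
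$$g_\mu=\min\{1,(Cf-\mu)_+/\lambda\}.$$
As $\mu$ increases, $\int g_\mu$ goes continuously from $\infty$ to $0$. Choose $\mu$ with $\int g_\mu=1$, so that $g_\mu\in\mathcal F$. At each point, $g_\mu$ is the unique maximizer of $2g\,Cf-\lambda g^2-2\mu g$ over $g\in[0,1]$. Thus, for $g\in\mathcal F$,
$$L(g)\le L(g)+2\mu\Big(1-\int g\Big)\le L(g_\mu),$$
with equality only if $g=g_\mu$ almost everywhere. Hence $f=g_\mu$.

It follows that $f$ is the tail function of a mean-one variable $R$ with a positive continuous density $\varphi$ on some interval $[s_0,s_1]\subset(0,\infty)$. On that interval,
$$\lambda f(t)+\mu=Cf(t)=\mathbb E\ln(1+R/t).$$
Differentiating gives
$$\lambda\,t\varphi(t)=\int_{s_0}^{s_1}\frac{s\varphi(s)}{s+t}\,ds .$$
This equation is invariant under dilation. By Jentzsch's theorem, $\lambda=\Lambda(\gamma)$ for $\gamma=\sqrt{s_1/s_0}$, and $R$ is distributed as a multiple of $R_\gamma$. The multiple is one because both means are one.

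Since $\Lambda$ is strictly increasing with values in $(0,\pi)$, the maximizer is unique and every $\gamma>1$ occurs. By (4), $\eta_\gamma\le\lambda\delta_\gamma+b(\lambda)$ for all $\lambda$, with equality at $\lambda=\Lambda(\gamma)$. So $F(\delta_\gamma)=\eta_\gamma$.

The maximizer is also unique at the endpoints. At $\lambda=\pi$ it is zero, by Hilbert's inequality. At $\lambda=0$ it is the tail function of the constant $1$, because $J(u,v)\le(u+v)\ln2$ with equality only for $u=v$. By compactness and uniqueness, the maximizer depends continuously on $\lambda\in[0,\pi]$. Hence $\delta_\gamma$ takes every value in $(0,1/2)$. It takes no others, since $R_\gamma$ is positive and nonconstant.

Now weight the law of $(R_\gamma,R_\gamma')$ by $(R_\gamma+R_\gamma')/2$, and put $\epsilon=\min(R_\gamma,R_\gamma')/(R_\gamma+R_\gamma')$. Under the weighted law, $\epsilon$ has mean $\delta_\gamma$ and $h(\epsilon)$ has mean $\eta_\gamma$. As $\epsilon$ is nonconstant, strict concavity gives $F<h$.

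Finally, $b$ is nonnegative and nonincreasing, so $F(\delta)\ge\min(\lambda\delta,b(\lambda))$ for each $0<\lambda<\pi$. Since $b(\lambda)>0$, the limit follows. ∎

**Lemma 2.** *Fix $0<\delta<1/2$ and let the records be uniform on $\{1,\dots,M\}$. There are a learner and an attack with the following properties, conditional on the $2n$ records being distinct:*

- *$\xi$ is binomial with parameters $n$ and $\delta$;*
- *$\ell$ is a sum of $n$ i.i.d. bounded variables of mean $F(\delta)$, whose law depends only on $\delta$.*

*In particular, $(\mathbb E\xi,H)\to(n\delta,nF(\delta))$ as $M\to\infty$.*

*Proof.* Choose $\gamma$ with $\delta_\gamma=\delta$. The learner releases independent scores $T_1,\dots,T_M$. The score $T_z$ has density $q_\gamma(t)$ if $z$ occurs in $D$, and density $q_\gamma(t)/t$ otherwise. The attack picks the higher score in each pair.

For distinct records, $\rho_x$ is proportional to $\prod_iT_{Z_{i,x_i}}$, and the pairs contribute independently. The two scores $(u,v)$ in a pair have density $(u+v)/2$ relative to the law of $(R_\gamma,R_\gamma')$, and the posterior odds are $u:v$. Each pair therefore has error probability $\delta_\gamma$ and conditional entropy $\eta_\gamma$.

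The records are distinct with probability tending to one. On the complementary event, the error count and conditional entropy are at most $n$. ∎

### 3.3 Extension to Arbitrary Learners

A general learner can couple the pairs in any way. We handle this with a one-pair inequality that can be iterated. For $0<\theta<1$ and $\lambda\ge0$, put
$$r=1-\theta,\qquad\omega=e^{-\theta\lambda},\qquad N(u,v)=\big(\max(u,v)^r+\omega\min(u,v)^r\big)^{1/r}.$$

**Lemma 3.** *The inequality*
$$\mathbb EN(U,U')\le2\beta\,\mathbb EU\tag{5}$$
*holds for all bounded $U\ge0$ in each of these cases:*

*(a) $\theta<1/2$, $\lambda=\pi/(1-2\theta)$ and $\beta=1$.*

*(b) $\theta\le1/3$, $\lambda\le\pi$ and $\beta=1+\tau b(\lambda)+2\tau^2$, where $\tau=\theta/r$.*

*Proof.* (a) Off the diagonal, $\partial_s\partial_tN(s,t)$ is the symmetric kernel given for $s>t$ by
$$\kappa(s,t)=\theta\omega\,(st)^{-\theta}(s^r+\omega t^r)^{1/r-2}.$$
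It is nonnegative and homogeneous of degree $-1$. As a function of $s$, the derivative $\partial_tN(s,t)$ equals $1$ at $s=0$. At $s=t$ it jumps down by $c=(1-\omega)(1+\omega)^{1/r-1}$. Since $N(u,0)=u$, integration gives
$$N(u,v)=u+v+\int_0^u\!\!\int_0^v\kappa(s,t)\,dt\,ds-c\min(u,v).$$
If $f$ is the tail function of $U$, then (3) and (4) give $\mathbb EN(U,U')\le2\mathbb EU+(K-c)\|f\|^2$. It remains to show that $K\le c$.

Put $a=\theta/(1-2\theta)$, so that $\omega=e^{-\pi a}$. In the integral defining $K$, use $(1+\omega t^r)^{1/r-1}\le(1+\omega)^{1/r-1}$ and substitute $v=t^{1/2-\theta}$. This gives
$$\frac Kc\le\frac{2\theta\omega}{1-\omega}\int_0^1\frac{t^{-\theta-1/2}}{1+\omega t^r}\,dt=\frac{4a}{e^{\pi a}-1}\int_0^1\frac{dv}{1+\omega v^{2+2a}}.$$
By the weighted AM–GM inequality,
$$\frac{1+\omega v^{2+2a}}{1+v^2}\ge\exp\Big(-a\,\frac{\pi v^2+v^2\ln v^{-2}}{1+v^2}\Big)\ge e^{-\pi a/2}.$$
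The last step uses $v^2\ln v^{-2}\le1-v^2\le\frac\pi2(1-v^2)$. Since $\int_0^1dv/(1+v^2)=\pi/4$, we conclude that
$$\frac Kc\le\frac{\pi a/2}{\sinh(\pi a/2)}\le1.$$

(b) For $u+v>0$, let $\epsilon=\min(u,v)/(u+v)$. Let $B$ equal $-\ln(1-\epsilon)$ with probability $1-\epsilon$, and $-\ln\epsilon-\lambda$ with probability $\epsilon$. Its mean is $h(\epsilon)-\lambda\epsilon$. Since $\tau\le1/2$, Jensen's inequality and Taylor's theorem give
$$\frac{N(u,v)}{u+v}=(\mathbb Ee^{\theta B})^{1/r}\le\mathbb Ee^{\tau B}\le1+\tau\,\mathbb EB+\frac{\tau^2}2\,\mathbb E\big[B^2e^{B_+/2}\big].$$
In the last expectation, the first value of $B$ contributes at most $\ln^22<1$. The second contributes at most $\sqrt\epsilon\ln^2\epsilon\le16/e^2<3$ if it is nonnegative, and at most $(\pi-\ln2)^2/2<3$ otherwise. Hence
$$N(u,v)\le(1+2\tau^2)(u+v)+\tau\big(J(u,v)-\lambda\min(u,v)\big).$$
By homogeneity we may assume $\mathbb EU=1$. Now (4) and the definition of $b$ give (5). ∎

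**Lemma 4.** *If (5) holds for all bounded $U\ge0$, then every learner and attack satisfy*
$$\mathbb E\,e^{\theta(\ell-\lambda\xi)}\le\beta^{rn}.$$

*Proof.* For $f:\{0,1\}^n\to[0,\infty)$, define
$$N_n(f)=\max_{a\in\{0,1\}^n}\Big(\sum_xf_x^r\,\omega^{d(x,a)}\Big)^{1/r},$$
with $N_0$ the identity. Let $f^0$ and $f^1$ be the restrictions to $x_n=0$ and $x_n=1$. Splitting the sum and using $\omega\le1$ gives
$$N_n(f)\le N\big(N_{n-1}(f^0),N_{n-1}(f^1)\big).$$

Take $f_x=w(Z_x)$ for a bounded function $w\ge0$. Given the first $n-1$ pairs, the two arguments on the right are one function evaluated at $Z_{n,0}$ and at $Z_{n,1}$. They are therefore i.i.d., and (5) gives $\mathbb EN_n(f)\le2\beta\,\mathbb EN_{n-1}(f^0)$. Conditioning on $Z_{n,0}$ and using induction, we get
$$\mathbb EN_n(f)\le(2\beta)^n\,\mathbb Ew(D).$$
Since $\sum_yw_y=1$, equation (1) gives $\mathbb EN_n(\rho)\le\beta^n$ for finite outputs, and hence for all outputs.

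Given $(Y,\mathcal D,A)$, the vector $X$ has law $\rho$. By Jensen's inequality,
$$\mathbb Ee^{\theta(\ell-\lambda\xi)}=\mathbb E\sum_x\rho_x^r\,\omega^{d(x,A)}\le\mathbb E\big[N_n(\rho)^r\big]\le\beta^{rn}.\qquad∎$$

Lemmas 3 and 4 give two moment bounds:
$$\mathbb E\exp\Big(\theta\ell-\frac{\pi\theta}{1-2\theta}\,\xi\Big)\le1\qquad(0<\theta<\tfrac12),\tag{6}$$
$$\mathbb E\exp\big(\theta[\ell-\lambda\xi-nb(\lambda)]\big)\le e^{3n\theta^2}\qquad(0<\theta\le\tfrac13,\ 0\le\lambda\le\pi).\tag{7}$$

**Theorem 1.** *Every learner and attack satisfy*
$$H\le nF(\mathbb E\xi/n)\le\pi\,\mathbb E\xi.$$
*For every $n$ and $0<\delta<1/2$, the pair $(\mathbb E\xi,H)$ can be arbitrarily close to $(n\delta,nF(\delta))$. The constant $\pi$ is optimal for every $n$.*

*Proof.* Jensen's inequality in (7) gives $H\le\lambda\mathbb E\xi+nb(\lambda)+3n\theta$. Let $\theta\to0$ and minimize over $\lambda$. Sharpness follows from Lemma 2 and the limit in Lemma 1. ∎

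**Theorem 2.** *For $0\le\alpha<n/2$, every learner and attack satisfy*
$$p_\alpha\ge\frac{H-nF(\alpha/n)-2\sqrt n}{n\ln2-nF(\alpha/n)}.$$
*Fix $0<\delta<1/2$ and $c>0$. As $n\to\infty$, the infimum of $p_{\delta n}$ over all populations, learners with $I\le cn$, and attacks converges to*
$$\Big(1-\frac c{\ln2-F(\delta)}\Big)_+.$$

*Proof.* Let $\lambda$ attain the minimum defining $F(\alpha/n)$, and put $S=\ell-\lambda\xi-nb(\lambda)$. Then
$$\ell\le nF(\alpha/n)\,\mathbf 1_{\xi\le\alpha}+(n\ln2)\,\mathbf 1_{\xi>\alpha}+S_++(\ell-n\ln2)_+.$$
We bound the last two terms using $z_+\le e^{z-1}$. Taking $\theta=1/(3\sqrt n)$ in (7) gives $\mathbb ES_+\le3e^{-2/3}\sqrt n$. Since $\mathbb Ee^\ell\le2^n$, we also have $\mathbb E(\ell-n\ln2)_+\le1/e$. These two bounds sum to at most $2\sqrt n$. Taking expectations and rearranging proves the inequality, and with it the lower bound on the limit.

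For the upper bound, fix $0<s<\min\{1,c/(\ln2-F(\delta))\}$. Choose $0<\delta_0<\delta$ with $s(\ln2-F(\delta_0))<c$. With probability $s$, run the learner of Lemma 2 at error rate $\delta_0$, and otherwise release a blank. If $M$ grows fast enough with $n$, then $I\le cn$, and the law of large numbers gives $\limsup p_{\delta n}\le1-s$. ∎

Since $F<h$, this improves (2) at first order whenever the limit is positive. The next theorem has no dependence on $n$.

**Theorem 3.** *Let $\alpha,t>0$ and $L=(\sqrt{\pi\alpha}+\sqrt{2t})^2$. For every learner and attack, the list $\{x:\rho_x\ge e^{-L}\}$ has at most $e^L$ entries and contains $X$ with probability at least $1-p_\alpha-e^{-t}$.*

*For every $0<c<\pi$, there is a sequence of learners and attacks with $\alpha\to\infty$ and $p_\alpha\to0$ for which every list of at most $e^{c\alpha}$ entries, computed from $(Y,\mathcal D)$, contains $X$ with probability tending to zero.*

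*Proof.* The size bound holds because $\sum_x\rho_x=1$. Choose $\theta$ with $1-2\theta=\sqrt{\pi\alpha/L}$. Markov's inequality in (6) gives
$$\Pr(\xi\le\alpha,\ \ell>L)\le\exp\Big(-\theta L+\frac{\pi\theta\alpha}{1-2\theta}\Big)=\exp\Big(-\tfrac12\big(\sqrt L-\sqrt{\pi\alpha}\big)^2\Big)=e^{-t}.$$

For the second claim, Lemma 1 provides $0<\delta<\delta_1<1/2$ and $\eta$ with $c\delta_1<\eta<F(\delta)$. Use Lemma 2 at error rate $\delta$, with $M/n^2\to\infty$ and $\alpha=\delta_1n$. Then $p_\alpha\to0$, and $\ell/n\to F(\delta)$ in probability. Any list of the stated size contains $X$ with probability at most $\Pr(\ell\le\eta n)+e^{c\alpha-\eta n}$, which tends to zero. ∎

**Example 1 (One error in a million pairs).** Let $n=10^6$ and $\mathbb E\xi=1$. A mechanism that sees the pool can flip one uniformly chosen bit of $X$. It leaves $H\approx13.8$ nats, and exact recovery has probability $10^{-6}$. For a learner, Theorem 1 gives $H\le\pi$. The posterior mode then equals $X$ with probability $\mathbb E\max_x\rho_x\ge\mathbb Ee^{-\ell}\ge e^{-\pi}>0.04$.

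**Example 2 (Attacks close to chance).** The eigenvalue equation gives $\max q_\gamma/\min q_\gamma\le\gamma^2$. So as $\gamma\to1$, the bounded variables $(R_\gamma-1)/(\gamma-1)$ converge in law to the uniform distribution on $[-1,1]$. Hence
$$\tfrac12-\delta_\gamma=\tfrac14\mathbb E|R_\gamma-R_\gamma'|\sim\frac{\gamma-1}6,\qquad\ln2-\eta_\gamma\sim\tfrac18\mathbb E(R_\gamma-R_\gamma')^2\sim\frac{(\gamma-1)^2}{12}.$$
The least information that allows accuracy $1/2+\varepsilon$ is therefore $(3+o(1))\varepsilon^2n$ as $\varepsilon\to0$. Fano's inequality gives only $(2+o(1))\varepsilon^2n$.

**Example 3 (A two-sided measure of susceptibility).** Let $H_1=\sum_i\mathbb H(X_i\mid Y,\mathcal D)$. Apply Theorem 1 to each pair separately, treating $Y$ and the other pairs as the output. For the other direction, use $h(\epsilon)\ge\epsilon\ln4$ on $[0,1/2]$, as in Hellman and Raviv (1970). Together these give
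$$\frac{H_1}\pi\le\min_A\mathbb E\xi\le\frac{H_1}{\ln4}.$$
Thus $H_1$ determines the best attack's expected error within a factor of $2.27$. For general channels, the corresponding factor is unbounded.

## 4 Related Work

### 4.1 Membership Inference Attacks

Duchi and Wainwright (2013) proved a general distance-based Fano inequality, and Jha et al. (2020) derived the Hamming version for membership inference. Farokhi and Kaafar (2020) also measure membership leakage by conditional mutual information. The closest work in our sampling model is Appendix A of Haghifam et al. (2020), which applies the ordinary Fano inequality to recovery of $X$.

### 4.2 Conditional Mutual Information and Generalization

Steinke and Zakynthinou (2020) introduced $I$ to bound generalization error. Refinements include Hellström and Durisi (2022), Wang and Mao (2023), and Lu et al. (2026). Attias et al. (2024) and Yueksel (2026) show that accuracy on certain convex problems forces this information to be large.

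To our knowledge, the best earlier bound on $H$ in terms of $\mathbb E\xi$ alone is $nh(\mathbb E\xi/n)$. Independent bit flips attain it, so no argument valid for all channels from $X$ can improve it.

### 4.3 Side Information and Integral Inequalities

Minimizing $I$ when only the attacker knows the pool is a problem of the type studied by Wyner and Ziv (1976). The side information is that of the league problem of Orlitsky (1990). Oohama (2018) proved an exponential strong converse for Wyner–Ziv coding on fixed finite alphabets. Here we solve the optimization over all alphabets, with remainders independent of the alphabet. The functional in Lemma 4 adds Hamming weights to the one defining the conditional entropy of Arimoto (1977), and the induction is the usual tensorization argument for norm inequalities.

Several analytic ingredients have appeared elsewhere. Vedaldi and Zisserman (2012) computed the spectra of the kernels $J$ and $\min$, from which the one-pair comparison with constant $\pi$ can also be read off. Alvarado et al. (2014) obtained $\pi$ as the high signal-to-noise limit of the ratio of conditional entropy to error for Gaussian channels. The functions $q_\gamma$ are singular functions of the finite Laplace transform (Bertero and Grünbaum 1985). The uniform limit in Example 2 agrees with the extremal law for mean range found by Plackett (1947).

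## 5 Broader Applicability of the Linear Bound

Some restriction on the sampling design is necessary. Suppose each of $n$ records is included independently with probability $1/2$, as in the examples of Jha et al. Let the population be uniform on $\{1,\dots,M\}$. A learner can publish the membership bit of every possible record, flipped with probability $\delta$, which is the randomized response of Warner (1965). As $M\to\infty$, this gives $\mathbb E\xi\to n\delta$ and $H\to nh(\delta)$. No linear bound holds for that design.

Fixed quotas within bounded strata are enough. Let the pool consist of independent strata, each containing at most $k$ i.i.d. records, where $k\ge2$. Independently in each stratum, choose a uniform subset of a prescribed size for training. Assume that the learner ignores the order of the members within a stratum. Now $X$ is the membership vector of the whole pool, and $\xi$ counts misclassified records.

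**Theorem 4.** *In this design, every learner and attack satisfy $H\le(3+8\ln k)\,\mathbb E\xi$. The coefficient cannot be smaller than $\ln k$.*

*Proof.* Conditional entropy is subadditive over strata. For each stratum, we may treat $Y$ and the other strata as a learner's output. So it suffices to consider one stratum, with quota $m$.

For $m$-subsets $x$ and $z$, put $j(x,z)=|x\setminus z|$ and $W(x,z)=k^{-2j(x,z)}$. At most $(k^2/4)^j$ subsets lie at distance $j$ from $x$, so $\sum_{z\ne x}W(x,z)\le1/3$. Round the attack's guess to a nearest $m$-subset $a$ in Hamming distance. The triangle inequality gives $j(X,a)\le\xi$. Put $\epsilon=1-\rho_a$, so that $\mathbb E\epsilon=\Pr(X\ne a)\le\mathbb E\xi$.

Let $G(u,v)=\max(u,v)^{1/4}\min(u,v)^{3/4}$. Differentiating as in Lemma 3 gives
$$G(u,v)=\tfrac12\min(u,v)+\tfrac3{16}\int_0^u\!\!\int_0^v\max(s,t)^{-3/4}\min(s,t)^{-1/4}\,dt\,ds.$$
The kernel, including its factor $3/16$, has $K=3/2$ in (3). So $\mathbb EG(U,U')\le2\,\mathbb E\min(U,U')$.

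Given the records in $x\cap z$, the likelihoods $w_y(Z_x)$ and $w_y(Z_z)$ are i.i.d. Equation (1), with $2^n$ replaced by the number of $m$-subsets, now gives
$$\mathbb EG(\rho_x,\rho_z)\le2\,\mathbb E\min(\rho_x,\rho_z).$$
Every unordered pair of distinct subsets has an element other than $a$. Summing over all such pairs, we obtain
$$\mathbb E\sum_{x\ne a}W(x,a)G(\rho_x,\rho_a)\le2\,\mathbb E\sum_{\{x,z\}}W(x,z)\min(\rho_x,\rho_z)\le\tfrac23\mathbb E\epsilon.$$

For $x\ne a$, we have
$$\rho_x^{3/4}\le\rho_x^{3/4}\rho_a^{1/4}+\epsilon\le G(\rho_x,\rho_a)+2\epsilon.$$
The second step holds because the product equals $G(\rho_x,\rho_a)$ when $\rho_x\le\rho_a$, and is at most $\rho_x\le\epsilon$ otherwise. Hence
$$\mathbb E\sum_{x\ne a}W(x,a)\rho_x^{3/4}\le\tfrac43\mathbb E\epsilon.$$

Applying $\ln u\le u/e$ to $u=W(x,a)\rho_x^{-1/4}$ gives
$$\rho_x\ln\frac1{\rho_x}\le\frac4e\,W(x,a)\rho_x^{3/4}+8\rho_x\,j(x,a)\ln k.$$
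Also $\rho_a\ln(1/\rho_a)\le\epsilon$. Summing and taking expectations yields
$$H\le\Big(1+\frac{16}{3e}\Big)\mathbb E\epsilon+8\ln k\;\mathbb Ej(X,a)\le(3+8\ln k)\,\mathbb E\xi.$$

For the lower bound, take one stratum of size $k$ with quota one, and a constant output. The attack that declares no members has $\xi=1$, while $H=\ln k$. ∎

## 6 Conclusions and Future Work

In a paired pool, a learner that sees only its training set can conceal at most $\pi$ nats per attack error. The curve $F$ gives the exact trade-off at every error rate, and it determines the first-order bound on $p_\alpha$.

Two questions remain. Theorem 4 gives only the order of the best constant for larger strata. The list in Theorem 3 is defined by the true posterior, and we do not know when it can be computed efficiently.

## Ethical and Broader Impact

A few errors in a paired or finely stratified audit offer less deniability than the size of the pool suggests. On the other hand, a given information budget certifies more attack errors in paired pools than Fano's inequality does. These are average guarantees over the sampled records, and they do not ensure the privacy of each individual.
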